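# Solvable Initial Values of a Differential Inclusion in a Nonreflexive Banach Space

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $\mathcal X$ be a real separable Banach space, not necessarily reflexive. We write $\mathcal X_w$ and $\mathcal X_s$ for $\mathcal X$ with its weak and its strong topology, and $B,B',B''$ for the closed unit balls of $\mathcal X,\mathcal X',\mathcal X''$. Given a correspondence $\Gamma:[0,T]\times\mathcal X\twoheadrightarrow\mathcal X$, let $\Delta(a)$ be the set of the indefinite Bochner integrals $x:[0,T]\to\mathcal X$ which satisfy

$$(*)\qquad \dot x(t)\in\Gamma(t,x(t))\ \text{ a.e.},\qquad x(0)=a.$$

Put $\operatorname{dom}\Delta=\{a\mid\Delta(a)\neq\emptyset\}$. An integrand $u$ gives rise to the problem

$$(\sharp)\qquad \text{Minimize}_{x\in\Delta(a)}\ J(x)=\int_0^T u(t,x(t),\dot x(t))\,dt.$$

For reflexive $\mathcal X$, Maruyama [12] proved that both problems are solvable for every $a$. His $\Gamma$ has convex weakly compact values and is integrably bounded and measurable in $t$. His $u$ is a convex normal integrand with the lower compactness property. He also relaxed the "weak-strong" upper hemi-continuity (u.h.c.) in $x$, required in [11], to the "weak-weak" one.

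This paper examines how much of that theory survives without reflexivity. There are two questions:

(i) How large must $\operatorname{dom}\Delta$ be, and does the answer depend on the kind of continuity?

(ii) Must $(\sharp)$ be solvable for at least one initial value?

Call $\Gamma$ **admissible** if it is bounded, has non-empty convex weakly compact values, and is u.h.c. from $[0,T]\times\mathcal X_w$ to $\mathcal X_w$. Call it **weak-strong** if it is moreover u.h.c. into $\mathcal X_s$. The space $\mathcal X$ is **strongly weakly compactly generated** (SWCG, [17]) if it contains a weakly compact set $K$ such that, for every weakly compact $L$ and every $\varepsilon>0$, we have $L\subset nK+\varepsilon B$ for some $n$. Reflexive spaces, $\ell^1$ and $L^1[0,1]$ are examples. The results are as follows.

**(A)** For admissible $\Gamma$, the set $\operatorname{dom}\Delta$ is norm dense whenever $\Gamma$ is weak-strong or $\mathcal X$ is SWCG (Corollary 1).

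**(B)** In every nonreflexive $\mathcal X$ there is a single-valued weak-strong $\Gamma$ for which the complement of $\operatorname{dom}\Delta$ is dense too. If $c_0$ is a quotient of $\mathcal X$, then $\operatorname{dom}\Delta$ can be exactly a countable union of closed hyperplanes (Theorem 3).

**(C)** If $\mathcal X$ is nonreflexive and $\mathcal X'$ is separable, there is a single-valued admissible $\Gamma$ for which $\operatorname{dom}\Delta$ misses a ball (Theorem 4). In such spaces "weak-strong" cannot be relaxed to "weak-weak" in (A).

**(D)** If $c_0$ is a quotient of $\mathcal X$, there are a weak-strong $\Gamma$ with $\operatorname{dom}\Delta=\mathcal X$ and a bounded weakly continuous $u=u(x)$ such that $(\sharp)$ has no solution for any $a$ (Theorem 5).

Every separable nonreflexive SWCG space has $c_0$ as a quotient. So in each such space, for instance in $L^1[0,1]$, an admissible inclusion is solvable on a dense set, this set may be meagre, and optimal solutions may be absent everywhere.

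Let me place these results among the earlier ones. Szep [20] proved Peano's theorem for weakly continuous fields in reflexive spaces. Its failure at a single initial value in nonreflexive spaces is known: see Faulkner [7], who assumes a weakly continuous retraction onto the ball, and Perri [14]. Existence theorems in nonreflexive spaces, such as that of Cramer, Lakshmikantham and Mitchell [3], add a quantitative condition on a measure of weak noncompactness. No such condition appears in (A). For fields which are merely norm continuous, Hájek and Johanis [8] showed that solutions may be absent altogether in any infinite-dimensional separable space. The generic existence theorem of Lasota and Yorke [10] perturbs the field, whereas (A) keeps the field and perturbs the initial value. I know of no earlier result of this kind.

All the examples satisfy the hypotheses of [12] other than reflexivity. On the other hand, (A) uses joint upper hemi-continuity in $(t,x)$ and a constant bound. I do not know whether measurability in $t$ would suffice.

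## 2 A Factorization Theorem for the Weak Topology

It is classical that a weakly continuous real function on a Banach space depends continuously on countably many functionals. We need one countable set which serves all the scalar components of a vector-valued correspondence. The identity of $\ell^1$ shows that this is impossible in general. Boundedness makes it possible.

**THEOREM 1.** Let $\mathcal E$ and $\mathcal X$ be real separable Banach spaces. Let $\Gamma:\mathcal E_w\twoheadrightarrow\mathcal X_w$ be u.h.c., with non-empty convex weakly compact values contained in a fixed ball $MB$. Then there exist a correspondence $\Gamma_0\subset\Gamma$ with the same properties and a countable set $D\subset\mathcal E'$ such that, for every $\varphi\in\mathcal X'$, the function
$$x\mapsto\max\langle\varphi,\Gamma_0(x)\rangle$$
is upper semi-continuous in the topology $\sigma(\mathcal E,D)$.

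**Proof.** 1° We use the standard device of minimal correspondences (cf. Phelps [15], Chap. 7). By compactness of the values, the listed properties pass to the intersection of a chain. So Zorn's lemma gives a minimal $\Gamma_0\subset\Gamma$ having them. It satisfies:

(M) If $W\subset\mathcal E_w$ is open, $C\subset\mathcal X$ is closed and convex, and $\Gamma_0(x)$ meets $C$ for all $x$ in a weakly dense subset of $W$, then $\Gamma_0(W)\subset C$.

Indeed, by upper hemi-continuity $\Gamma_0(x)$ meets $C$ for every $x\in W$. The correspondence equal to $\Gamma_0\cap C$ on $W$ and to $\Gamma_0$ elsewhere is u.h.c., so it equals $\Gamma_0$.

2° Fix a Hamel basis $\mathcal H$ of $\mathcal E'$. A *box* with coordinates $F$ is a set
$$\{x\mid\langle\eta,x\rangle\in I_\eta\ \text{ for all }\eta\in F\},$$
where $F\subset\mathcal H$ is finite and the $I_\eta$ are non-empty open intervals with rational end points. Boxes form a base of $\mathcal E_w$.

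Suppose that no countable $D\subset\mathcal H$ works for $\Gamma_0$. For each such $D$ there are then $\varphi\in B'$, a point $x$ and rationals $c<d$ such that $\varphi<c$ on $\Gamma_0(x)$, while every $\sigma(\mathcal E,D)$-neighborhood of $x$ contains some $x'$ with $\max\langle\varphi,\Gamma_0(x')\rangle>d$. Choose a box $O\ni x$ with $\varphi<c$ on $\Gamma_0(O)$. Then choose $x'$ so that it satisfies those conditions of $O$ whose coordinates lie in $D$.

Do this recursively for all countable ordinals $\alpha$, taking $D_\alpha=\bigcup_{\beta<\alpha}F_\beta$, where $F_\beta$ is the set of coordinates of $O_\beta$. By FACT 1 of the Appendix, there is an uncountable set $A$ of indices on which:

- the rationals $c,d$ are constant;
- $F_\alpha\cap F_\beta$ is a fixed set $R$ for $\alpha\ne\beta$;
- the intervals belonging to the coordinates in $R$ are constant.

These intervals define a box $W$ with coordinates $R$. Delete the least element of $A$. Then $R\subset D_\alpha$, and hence $x'_\alpha\in W$, for every $\alpha\in A$.

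The weak* topology of $B'$ has a countable base. After deleting countably many more indices, we may therefore assume that every weak* neighborhood of each $\varphi_\alpha$ $(\alpha\in A)$ contains $\varphi_\beta$ for uncountably many $\beta\in A$.

3° *For any $m\geq1$, any $x\in W$ and any finite $S\subset A$, there is a finite set $P\subset W$ such that*

(a) *each $p\in P$ lies in $O_\alpha$ for all but at most $m$ indices $\alpha\in S$, and*

(b) *for any $\eta_1,\dots,\eta_m$ in the unit ball of $\mathcal E'$, some $p\in P$ satisfies $|\langle\eta_j,p-x\rangle|<1/m$ for all $j$.*

Given $\eta_1,\dots,\eta_m$, let $G$ be the span of $R\cup\{\eta_1,\dots,\eta_m\}$. For $S'\subset S$, let $L(S')$ be the span of $\bigcup_{\alpha\in S'}(F_\alpha\setminus R)$. Since $L(S)\cap\operatorname{span}R=\{0\}$, we have $\dim(G\cap L(S))\leq m$. Deleting an index which occurs in the expansion of a non-zero element of the intersection lowers this dimension. After at most $m$ deletions we reach $S'$ with $G\cap L(S')=\{0\}$.

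Hence there is $p\in\mathcal E$ which agrees with $x$ on $G$ and takes arbitrarily prescribed values on the disjoint sets $F_\alpha\setminus R$, $\alpha\in S'$. We can thus arrange $p\in W\cap\bigcap_{\alpha\in S'}O_\alpha$. The same $p$ satisfies (b) for all $m$-tuples weak* close to the given one. By weak* compactness, finitely many points suffice.

4° Put $e=(c+d)/2$, and let $g$ be any selection of $\Gamma_0$. Let $\{x_m\}$ list each point of a countable norm dense subset of $W$ infinitely often. Fix $\alpha_0\in A$ and $y_0\in\Gamma_0(W)$ with $\langle\varphi_{\alpha_0},y_0\rangle>d$. We construct finite sets $S_m\subset A$ and $P_m\subset W$ such that the mean $\bar\varphi_m=|S_m|^{-1}\sum_{\alpha\in S_m}\varphi_\alpha$ satisfies
$$\langle\bar\varphi_m,y_0\rangle>d,\qquad\langle\bar\varphi_m,g(p)\rangle<e\quad(p\in P_1\cup\dots\cup P_m).\tag{1}$$

Start with $S_0=\{\alpha_0\}$. Given $S_{m-1}$, take $k$ with $m(M+|c|)/k<e-c$. Replace each $\alpha\in S_{m-1}$ by $k$ indices $\beta\in A$, all the new indices being distinct. Choose the $\varphi_\beta$ so weak* close to $\varphi_\alpha$ that the finitely many inequalities already obtained persist. This gives $S_m$. Let $P_m$ be given by 3° for $m,x_m,S_m$. By (a),
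$$\langle\bar\varphi_m,g(p)\rangle\leq c+m(M+|c|)/|S_m|<e\qquad(p\in P_m),$$
which proves (1).

Let $\varphi$ be a weak* cluster point of $\{\bar\varphi_m\}$. Then $\langle\varphi,g(p)\rangle\leq e$ on $\bigcup_mP_m$, which is weakly dense in $W$ by (b). So (M) gives $\varphi\leq e$ on $\Gamma_0(W)$. This contradicts $\langle\varphi,y_0\rangle\geq d$. □

## 3 Differential Inclusions (1)

This section contains the lemmas for the existence proof. The first three of the following assumptions say that $\Gamma$ is admissible.

**Assumption 1.** Each $\Gamma(t,x)$ is non-empty, convex and weakly compact.

**Assumption 2.** $\Gamma:[0,T]\times\mathcal X_w\twoheadrightarrow\mathcal X_w$ is u.h.c.

**Assumption 3.** $\Gamma(t,x)\subset MB$ for a constant $M$ and all $(t,x)$.

**Assumption 4.** For each $(t,x)$ and each $\gamma>0$, there are a neighborhood $V$ of $(t,x)$ in $[0,T]\times\mathcal X_w$ and a weakly compact set $L$ such that $\Gamma(V)\subset L+\gamma B$.

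A weak-strong $\Gamma$ satisfies Assumption 4 with $L=\Gamma(t,x)$. In an SWCG space this assumption comes for free.

**LEMMA 1.** If $\mathcal X$ is SWCG, every admissible $\Gamma$ contains a correspondence which satisfies Assumptions 1–4.

**Proof.** Extend $\Gamma$ to $\mathcal E=\mathbb R\times\mathcal X$ by replacing $t$ with the nearest point of $[0,T]$. Take $\Gamma_0$ and $D$ from Theorem 1. By Krein's theorem we may suppose that the generating set $K$ is convex and symmetric.

Fix $q\in\mathcal E$ and $\gamma>0$, and let $\{V_k\}$ be a decreasing base of $\sigma(\mathcal E,D)$-neighborhoods of $q$. It suffices to show that $\Gamma_0(V_k)\subset kK+\gamma B$ for some $k$. Otherwise choose $y_k\in\Gamma_0(V_k)\setminus(kK+\gamma B)$. Then
$$\limsup_k\langle\varphi,y_k\rangle\leq\max\langle\varphi,\Gamma_0(q)\rangle\qquad(\varphi\in\mathcal X').$$
By the separation theorem, every weak* cluster point of $\{y_k\}$ in $\mathcal X''$ belongs to $\Gamma_0(q)\subset\mathcal X$. So the bounded set $\{y_k\}$ is relatively weakly compact, and lies in $nK+\gamma B$ for some $n$. This contradicts the choice of $y_n$. □

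**For the rest of this section, Assumptions 1–4 are in force, and $a\in\mathcal X$ and $\varepsilon>0$ are fixed.**

We give $\mathcal X''$ its weak* topology. Let $\mathcal Z$ be the set of all $M$-Lipschitz curves $z:[0,T]\to\mathcal X''$ with $\|z(0)-a\|\leq\varepsilon$. It is convex, and compact for pointwise weak* convergence. The common Lipschitz constant makes $(t,z)\mapsto z(t)$ jointly continuous.

For $\xi\in\mathcal X''$ and $\varphi\in\mathcal X'$, put
$$h(t,\xi;\varphi)=\inf_U\ \sup\{\langle\varphi,v\rangle\mid v\in\Gamma(s,x),\ (s,x)\in U,\ x\in\mathcal X\},$$
where $U$ runs over the open neighborhoods of $(t,\xi)$. This function is bounded and upper semi-continuous in $(t,\xi)$. By Assumption 2, $h(t,x;\varphi)=\max\langle\varphi,\Gamma(t,x)\rangle$ for $x\in\mathcal X$.

Let $H$ be the set of all $(z,y)\in\mathcal Z\times\mathcal Z$ such that
$$\langle\varphi,y(t)-y(s)\rangle\leq\int_s^th(r,z(r);\varphi)\,dr\qquad(s\leq t,\ \varphi\in\mathcal X').\tag{2}$$

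**LEMMA 2.** (a) $H$ is closed.

(b) For each $z\in\mathcal Z$ there is $y$ with $(z,y)\in H$.

(c) If $(z,z)\in H$ and $z$ takes its values in $\mathcal X$, then $z\in\Delta(z(0))$.

**Proof.** (a) The function $k(r,z)=h(r,z(r);\varphi)$ is upper semi-continuous on $[0,T]\times\mathcal Z$. Given $z_0$, there are continuous functions $c>k(\cdot,z_0)$ whose integrals are arbitrarily close to that of $k(\cdot,z_0)$. Since $[0,T]$ is compact, $c>k(\cdot,z)$ for all $z$ near $z_0$. Thus the right-hand side of (2) is upper semi-continuous in $z$. The left-hand side is continuous in $y$.

(b) For each $r$, take a net $x_\lambda\in\mathcal X$ converging weak* to $z(r)$, and a weak* cluster point $v(r)$ of a net $v_\lambda\in\Gamma(r,x_\lambda)$. Then $\|v(r)\|\leq M$ and $\langle\varphi,v(r)\rangle\leq h(r,z(r);\varphi)$ for all $\varphi$. Let $y_n\in\mathcal Z$ be the polygon starting at $a$ with velocity $v(iT/n)$ on $[iT/n,(i+1)T/n)$. By upper semi-continuity and Fatou's lemma, any cluster point of $\{y_n\}$ satisfies (2).

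(c) The set $\bigcup_r\Gamma(r,z(r))$ is weakly compact by Assumptions 1–2, and so is its closed convex hull. By (2), this hull contains all difference quotients of $z$. So $z$ is an indefinite Bochner integral by FACT 2. At each point of differentiability, (2) and upper semi-continuity give $\langle\varphi,\dot z(t)\rangle\leq\max\langle\varphi,\Gamma(t,z(t))\rangle$ for all $\varphi$. Hence $\dot z(t)\in\Gamma(t,z(t))$. □

The next lemma bounds the speed at which a curve can leave $\mathcal X$.

**LEMMA 3.** There exist weakly compact convex symmetric sets $K_n\subset\mathcal X$, finite sets $F_1\subset F_2\subset\cdots\subset\mathcal X'$, and continuous functions $\omega_1\geq\omega_2\geq\cdots\geq0$ on $[0,T]\times\mathcal X''$ such that

(a) $\omega_n(t,\xi)$ depends only on $t$ and on the values of $\xi$ on $F_n$;

(b) $\omega_n(t,x)\to0$ for each $(t,x)\in[0,T]\times\mathcal X$;

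(c) for $(z,y)\in H$ and $s\leq t$,
$$y(t)-y(s)\in(t-s)K_n+\Big(\int_s^t\omega_n(r,z(r))\,dr\Big)B''.$$

**Proof.** For each $(t,x)\in[0,T]\times\mathcal X$ and each $\gamma\in\{1,\frac12,\frac13,\dots\}$, take $V$ and $L$ from Assumption 4. Choose a continuous $\chi:[0,T]\times\mathcal X''\to[0,1]$, depending on time and finitely many functionals, which equals $1$ near $(t,x)$ and vanishes on $([0,T]\times\mathcal X)\setminus V$. By separability, for each $\gamma$ countably many of the sets $\{\chi=1\}$ cover $[0,T]\times\mathcal X$.

Enumerate all the selected triples as $(\chi_i,L_i,\gamma_i)$, and put
$$\omega_n=\min_{i\leq n}\big(\gamma_i+M(1-\chi_i)\big),\qquad K_n=\overline{\rm co}\bigcup_{i\leq n}(L_i\cup-L_i).$$
Let $F_n$ consist of the functionals used in $\chi_1,\dots,\chi_n$. Then (a) and (b) hold.

We also have $\Gamma(t,x)\subset K_n+\omega_n(t,x)B$. Indeed, let $i$ be the minimizing index. If $\chi_i(t,x)>0$, then $\Gamma(t,x)\subset L_i+\gamma_iB$. Otherwise $\omega_n(t,x)\geq M$. Since $\omega_n$ is continuous, it follows that
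$$h(t,\xi;\varphi)\leq\max\langle\varphi,K_n\rangle+\omega_n(t,\xi)\|\varphi\|.$$
The set in (c) is convex and weak* compact, so (c) follows from (2) by separation. □

We shall run through $[0,T]$ back and forth infinitely often, with a decreasing tolerance. For $s\geq0$ and $z\in\mathcal Z$, put
$$\zeta(s)=\operatorname{dist}(s,2T\mathbb Z),\qquad\delta(s)=\frac\varepsilon3e^{-s},\qquad\Omega_n(s,z)=\omega_n\big(\zeta(s),z(\zeta(s))\big).$$
The first $s$ at which $\Omega_n$ reaches $\delta$ need not be continuous in $z$. We use instead $\theta_0=0$ and
$$\theta_n(z)=\min\Big\{n,\ \inf_{s\geq0}\big[s+n\big(\delta(s)-\Omega_n(s,z)\big)^+\big]\Big\}\qquad(n\geq1).$$

**LEMMA 4.** (a) Each $\theta_n$ is continuous on $\mathcal Z$, and $\theta_n\leq\theta_{n+1}$.

(b) $\Omega_n(s,z)<\delta(s)$ whenever $s<\theta_n(z)$.

(c) If $\theta_n(z)\to\theta<\infty$, then $\Omega_m(\theta,z)\geq\delta(\theta)$ for all $m$.

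**Proof.** Restricting the infimum to the compact interval $[0,n]$ does not change $\theta_n$. This gives continuity. Monotonicity follows from $\Omega_{n+1}\leq\Omega_n$. If $\Omega_n(s,z)\geq\delta(s)$, then $\theta_n(z)\leq s$, which is (b).

In (c), for $n>\theta$ the infimum equals $\theta_n(z)$ and is attained at some $s_n\leq\theta$. Hence
$$\Omega_m(s_n,z)\geq\Omega_n(s_n,z)\geq\delta(s_n)-\theta/n\qquad(m\leq n).$$
A cluster point $s^*\leq\theta$ of $\{s_n\}$ thus satisfies $\Omega_m(s^*,z)\geq\delta(s^*)$ for all $m$. By (b), $\theta_m(z)\leq s^*$ for all $m$. So $s^*=\theta$. □

## 4 Differential Inclusions (2)

**THEOREM 2.** Let $\mathcal X$ be a real separable Banach space, and let $\Gamma$ satisfy Assumptions 1–4. For any $a\in\mathcal X$, any $\varepsilon>0$ and any finite set $F_0\subset\mathcal X'$, there exists $a^*\in\mathcal X$ such that

(i) $\|a^*-a\|\leq\varepsilon$, and $a^*$ agrees with $a$ on $F_0$;

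(ii) $\Delta(a^*)\neq\emptyset$.

As in [12], the solution comes from the Fan–Glicksberg theorem. Here, however, the curves lie in $\mathcal X''$ and the initial value is one of the unknowns. It is adjusted so that, at the first moment when the tolerance $\delta$ fails, the functions $\omega_n$ cannot distinguish the curve from a point of $\mathcal X$. The tolerance cannot fail at such a point, so that moment never comes.

**Proof.** Enlarging the sets $F_n$, we may assume $F_0\subset F_1$. By FACT 3 there are compact convex symmetric sets $C_n\subset2B$ such that each element of $B''$ agrees on $F_n$ with an element of $C_n$. The sets
$$P_0=\{a\},\qquad P_n=a+\sum_{j=1}^n(jK_j+\varepsilon C_j)$$
are convex and weakly compact in $\mathcal X$.

For $z\in\mathcal Z$, write $\theta_n=\theta_n(z)$ and $\tau_n=\zeta(\theta_n)$. Let $\Phi(z)$ be the set of all $y$ with $(z,y)\in H$ for which there exist $p_n\in P_n$ satisfying, for all $n\geq0$,
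$$p_n\text{ agrees with }y(\tau_n)\text{ on }F_n,\tag{3}$$
$$\|p_n-y(\tau_n)\|\leq\varepsilon e^{-\theta_n},\tag{4}$$
$$\|p_{n+1}-p_n\|\leq(M+\varepsilon)(\theta_{n+1}-\theta_n).\tag{5}$$

1° *$\Phi(z)$ is non-empty.* Take $y_0$ with $(z,y_0)\in H$, and put $\rho_n=\int_{\theta_{n-1}}^{\theta_n}\delta(s)\,ds$ for $n\geq1$. Divide $[\theta_{n-1},\theta_n]$ at the multiples of $T$, so that $\zeta$ is an isometry on each piece. Apply Lemma 3(c) and Lemma 4(b) on each piece and add up. Since $K_n$ is convex and symmetric, we obtain
$$y_0(\tau_n)-y_0(\tau_{n-1})=k_n+\rho_n\xi_n,\qquad k_n\in nK_n,\quad\xi_n\in B''.$$

Choose $c_n\in C_n$ which agrees with $\xi_n$ on $F_n$, and put $w_n=\rho_n(\xi_n-c_n)$. Then $w_n$ vanishes on $F_n$, and
$$\|w_n\|\leq3\rho_n\leq\varepsilon(\theta_n-\theta_{n-1}),\qquad\sum_{j>n}\|w_j\|\leq3\int_{\theta_n}^\infty\delta(s)\,ds=\varepsilon e^{-\theta_n}.$$
The last estimate holds for $n=0$ as well.

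Let $y$ be the translate of $y_0$ with $y(0)=a-\sum_{j\geq1}w_j$. Then $y\in\mathcal Z$ and $(z,y)\in H$. The points $p_n=a+\sum_{j=1}^n(k_j+\rho_jc_j)$ belong to $P_n$, and
$$p_n-y(\tau_n)=\sum_{j>n}w_j,\qquad p_{n+1}-p_n=y(\tau_{n+1})-y(\tau_n)-w_{n+1}.$$
These identities give (3)–(5).

2° *$\Phi$ has a fixed point.* For fixed $z$, the conditions (2)–(5) are convex in $(y,\{p_n\})$. So $\Phi(z)$ is convex. The same conditions define a closed subset of the compact space $\mathcal Z\times\mathcal Z\times\prod_n(P_n)_w$. This follows from Lemma 2(a), Lemma 4(a), the joint continuity of evaluation and the weak* lower semi-continuity of the norm. The graph of $\Phi$ is a projection of this subset, hence compact. The Fan–Glicksberg theorem gives $z\in\Phi(z)$. Let $\{p_n\}$ be an associated sequence.

3° *$\theta_n(z)\to\infty$.* Suppose that $\theta_n\to\theta<\infty$, and put $\tau=\zeta(\theta)$. By (5), $p_n$ converges in norm to some $p\in\mathcal X$. Also $z(\tau_n)\to z(\tau)$ in norm. By (3), $p$ agrees with $z(\tau)$ on every $F_m$. Lemma 3(a),(b) now gives
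$$\Omega_m(\theta,z)=\omega_m(\tau,p)\to0.$$
This contradicts Lemma 4(c).

4° *$z$ takes its values in $\mathcal X$.* Given $j$, choose $n$ with $\theta_n>(2j+1)T$. By Lemma 4(b),
$$\omega_n(r,z(r))=\Omega_n(2jT+r,z)<\delta(2jT)\qquad(0\leq r\leq T).$$
Hence $\operatorname{dist}(z(t)-z(0),\mathcal X)\leq T\delta(2jT)$ by Lemma 3(c). Letting $j\to\infty$, we get $z(t)-z(0)\in\mathcal X$ for all $t$. Then (4) yields
$$\operatorname{dist}(z(0),\mathcal X)=\operatorname{dist}(z(\tau_n),\mathcal X)\leq\varepsilon e^{-\theta_n}\to0.$$

By Lemma 2(c), $z\in\Delta(a^*)$ with $a^*=z(0)$. Assertion (i) is (3) and (4) for $n=0$. □

Combining this with Lemma 1, we obtain (A).

**COROLLARY 1.** Let $\mathcal X$ be separable and $\Gamma$ admissible. If $\Gamma$ is weak-strong, or if $\mathcal X$ is SWCG, then $\operatorname{dom}\Delta$ is norm dense in $\mathcal X$. Moreover, it meets every closed affine subspace of finite codimension in a dense subset of that subspace.

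**Remark.** For a bounded continuous mapping $f:[0,T]\times\mathcal X_w\to\mathcal X_s$, density holds without separability. Indeed, $f$ is norm continuous, so each $a$ lies in a closed separable subspace $\mathcal Y$ with $f([0,T]\times\mathcal Y)\subset\mathcal Y$.

## 5 Counter-Examples

Put $\kappa(s)=\min\{1,\sqrt{s^+}\}$. The following lemma adapts the square-root mechanism of Dieudonné [5].

**LEMMA 5.** Let $c,t_1>0$. Let $r_n$ $(n\geq N)$ be absolutely continuous on $[0,t_1]$ and positive on $(0,t_1]$, and suppose that
$$\dot r_n\geq c\,\kappa\Big(\min_{N\leq j\leq n}r_j\Big)\quad\text{a.e.}$$
Then $r_n(t_1)$ does not tend to $0$.

**Proof.** Put $m_n=\min_{N\leq j\leq n}r_j$. At almost every $t$ we have $\dot m_n=\dot r_j$ for an index $j$ attaining the minimum. So $\dot m_n\geq c\kappa(m_n)$ a.e. Dividing by $\kappa(m_n)$ and integrating, we get
$$ct_1\leq\int_0^{r_n(t_1)}\frac{ds}{\kappa(s)}.$$
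The conclusion follows because $1/\kappa$ is integrable at $0$. □

We shall also use an elementary criterion.

(†) Suppose that $g_n:\mathcal X_w\to\mathcal Y_s$ are continuous and $\|g-g_n\|\leq\mu_n$, where the real functions $\mu_n$ are weakly continuous and tend to $0$ pointwise. Then $g:\mathcal X_w\to\mathcal Y_s$ is continuous.

**THEOREM 3.** Let $\mathcal X$ be separable and nonreflexive.

(i) There is a bounded continuous $f:\mathcal X_w\to\mathcal X_s$ such that, for every $a$ in a dense linear subspace, the problem $\dot x=f(x)$, $x(0)=a$ has no solution on any interval $[0,t_1]$, $t_1>0$.

(ii) If $c_0$ is a quotient of $\mathcal X$, there is a bounded continuous $f:\mathcal X_w\to\mathcal X_s$ for which $\operatorname{dom}\Delta$ is a countable union of closed hyperplanes. From the remaining initial values there is no solution on any interval $[0,t_1]$, $t_1>0$.

**Proof.** (i) We first construct a triangular system as in James [9]. Take a dense sequence $\{d_i\}$ in $\mathcal X$, and $\xi\in\mathcal X''$ with $\operatorname{dist}(\xi,\mathcal X)>1$. On the annihilator of any finite subset of $\mathcal X$, the norm of $\xi$ exceeds $1$. Using this and FACT 3, choose alternately

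- $\varphi_n\in B'$ which vanishes at $d_1,\dots,d_n,v_1,\dots,v_{n-1}$ and satisfies $\langle\varphi_n,\xi\rangle=1$;
- $v_n\in2\|\xi\|B$ which agrees with $\xi$ on $\varphi_1,\dots,\varphi_n$.

Then $\varphi_n\to0$ pointwise on $\mathcal X$. Also $\langle\varphi_n,v_k\rangle$ equals $1$ for $n\leq k$ and $0$ for $n>k$.

Put $\mu_{N,n}(x)=\kappa(\min_{N\leq j\leq n}\langle\varphi_j,x\rangle)$, which decreases to $0$ as $n\to\infty$. Define
$$g_N(x)=\sum_{n\geq N}\big(\mu_{N,n}(x)-\mu_{N,n+1}(x)\big)v_n,\qquad f(x)=\sum_{N\geq1}2^{-N}\big(g_N(x)+v_N\big).$$
The $g_N$ are bounded by $2\|\xi\|$ and are continuous by (†). So $f:\mathcal X_w\to\mathcal X_s$ is bounded and continuous. Every term is non-negative under $\varphi_n$, whence
$$\langle\varphi_n,f(x)\rangle\geq2^{-N}\mu_{N,n}(x)+2^{-n}\qquad(n\geq N).$$

Let $x$ be a solution on $[0,t_1]$ with $x(0)\in\operatorname{span}\{d_1,\dots,d_N\}$. The functions $r_n=\langle\varphi_n,x(\cdot)\rangle$, $n\geq N$, vanish at $0$ and satisfy the hypotheses of Lemma 5. This contradicts $\langle\varphi_n,x(t_1)\rangle\to0$.

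(ii) For $y\in c_0$, put
$$\mu_n(y)=\kappa\Big(\min_{j\leq n}|y_j|\Big),\qquad g(y)=\big(\operatorname{sgn}(y_n)\,\mu_n(y)\big)_{n\geq1}.\tag{6}$$
The $n$-th coordinate of $g$ is a continuous function of $y_1,\dots,y_n$, because $\mu_n(y)=0$ when $y_n=0$. All later coordinates are bounded in absolute value by $\mu_n(y)$. So $g:(c_0)_w\to(c_0)_s$ is continuous by (†).

Let $Q:\mathcal X\to c_0$ be a bounded linear surjection, and let $\Psi$ be its right inverse from FACT 4. Put $f=\Psi\circ g\circ Q$. If $\dot x=f(x)$, then $y=Qx$ satisfies $\dot y=g(y)$.

Suppose that no coordinate of $Qa$ vanishes. For a solution starting at $a$, each $r_n=|y_n|$ is non-decreasing and positive, and satisfies $\dot r_n=\mu_n(y)$. Lemma 5 contradicts $y(t_1)\in c_0$.

Suppose instead that $(Qa)_N=0$. Solve the first $N-1$ equations on $[0,T]$ by Peano's theorem, and keep the other coordinates constant. This gives a solution $y$ starting at $Qa$, and $x(t)=a+\int_0^t\Psi(\dot y(s))\,ds$ belongs to $\Delta(a)$. Therefore
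$$\operatorname{dom}\Delta=\bigcup_N\{a\mid(Qa)_N=0\}.\qquad\square$$

The next theorem separates the two kinds of continuity. The quadratic rescaling in its proof comes from Cellina [2], Shkarin [18] and Hájek–Johanis [8]. The use of a weak retraction comes from Faulkner [7].

**THEOREM 4.** Let $\mathcal X$ be nonreflexive with separable dual, and let $r>0$. There is a bounded continuous $\tilde f:[0,T]\times\mathcal X_w\to\mathcal X_w$ for which $\Delta(a)=\emptyset$ whenever $\|a\|<r$.

**Proof.** Let $D$ be a countable norm dense subset of $\mathcal X'$. The topology $\sigma(\mathcal X,D)$ is metrizable, and $rB$ is closed in it. On $rB$ it coincides with the weak topology. So FACT 5 gives a continuous retraction $\Pi:\mathcal X_w\to(rB)_w$.

Take $f$ from Theorem 3(i). Put $b=T/2$, $\lambda(t)=(1-t/b)^2$, and
$$\tilde f(t,x)=\begin{cases}\dot\lambda(t)\,\Pi\big(x/\lambda(t)\big),&t<b,\\ (t-b)f(x),&t\geq b.\end{cases}$$
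This mapping is bounded. It is continuous, since its norm tends to $0$ uniformly in $x$ as $t\to b$.

Let $x\in\Delta(a)$ with $\|a\|<r$. On $[0,b)$ the function $w=x/\lambda$ satisfies $\dot w=(\dot\lambda/\lambda)(\Pi(w)-w)$. The right-hand side vanishes for $w$ in a norm neighborhood of $a$. Hence $w\equiv a$, and so $x(b)=0$. But then $s\mapsto x(b+\sqrt{2s})$ solves $\dot x=f(x)$ with initial value $0$, which is impossible. □

**COROLLARY 2.** Let $\mathcal X'$ be separable. Then $\operatorname{dom}\Delta$ is dense for every weak-strong $\Gamma$. It is dense for every admissible $\Gamma$ if and only if $\mathcal X$ is reflexive.

**Remark.** 1° For separable $\mathcal X$, the retraction $\Pi$ exists only if $\mathcal X'$ is separable. Indeed, Theorem 1 applied to $\Pi$ shows that the weak topology of the ball is metrizable. For earlier work on such retractions, see Wheeler [21].

2° In $c_0$ itself, $\operatorname{dom}\Delta$ can be empty for an admissible $\Gamma$. This is shown by the bounded form $\dot y_n=\kappa(|y_n|)+1/n$ of Dieudonné's example [5].

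3° I do not know whether a weak-strong $\Gamma$ with meagre $\operatorname{dom}\Delta$ exists in every separable nonreflexive space.

## 6 A Variational Problem without Optimal Solutions

Corollary 1 might suggest that $(\sharp)$, too, becomes solvable after a small change of the initial value. In general no change helps, even when the integrand does not involve $\dot x$.

**THEOREM 5.** Let $\mathcal X$ be a separable Banach space which has $c_0$ as a quotient. There exist a bounded correspondence $\Gamma:\mathcal X\twoheadrightarrow\mathcal X$ and a continuous function $u:\mathcal X_w\to[0,1]$ such that

(i) the values of $\Gamma$ are convex and norm compact, and $\Gamma$ is continuous from $\mathcal X_w$ to the Hausdorff metric (so it is weak-strong);

(ii) $\Delta(a)\neq\emptyset$ for every $a\in\mathcal X$;

(iii) for every $a\in\mathcal X$, the functional $J(x)=\int_0^Tu(x(t))\,dt$ has no minimum on $\Delta(a)$.

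**Proof.** Keep $Q$ and $\Psi$ from the proof of Theorem 3(ii), and $\mu_n$ from (6). Put
$$G(y)=\{v\in c_0\mid|v_n|\leq\mu_n(y)+2^{-n}\text{ for all }n\},$$
$$\Gamma(x)=\overline{\rm co}\,\Psi(G(Qx)),\qquad u(x)=\sum_{n\geq1}2^{-n}\exp\big(-|(Qx)_n|\big).$$

Each $G(y)$ is convex and compact. By (†), the mapping $y\mapsto(\mu_n(y))_n$ is continuous from $(c_0)_w$ to $(c_0)_s$. So $G$ is continuous from $(c_0)_w$ to the Hausdorff metric. The operation $A\mapsto\overline{\rm co}\,\Psi(A)$ preserves compactness and is continuous on the space of non-empty compact sets. This proves (i). Since $0\in\Gamma(x)$, constant curves are solutions, which proves (ii). Note also that $Q\Gamma(x)=G(Qx)$.

To prove (iii), take any $x\in\Delta(a)$. Put $y=Qx$ and $r_n=|y_n|$. Then
$$\dot r_n\leq\mu_n(y)+2^{-n}\quad\text{a.e.}$$
If equality held a.e. for every $n$, Lemma 5 would contradict $y(T)\in c_0$. So for some $N$ the inequality is strict on a set of positive measure. The function
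$$\tilde r(t)=r_N(0)+\int_0^t\big(\mu_N(y(s))+2^{-N}\big)\,ds$$
therefore satisfies $\tilde r\geq r_N$, with strict inequality near $T$.

Let $\tilde y$ be obtained from $y$ by replacing $y_N$ with $\pm\tilde r$, the sign being chosen so that $\tilde y(0)=y(0)$. Then $\mu_n(\tilde y)\geq\mu_n(y)$ for all $n$. Hence $\dot{\tilde y}\in G(y)\subset G(\tilde y)$ a.e. The curve
$$\tilde x(t)=a+\int_0^t\Psi(\dot{\tilde y}(s))\,ds$$
satisfies $Q\tilde x=\tilde y$ and belongs to $\Delta(a)$. Only the $N$-th term of $u$ has changed, and $J(\tilde x)<J(x)$. □

We finish by collecting the results for SWCG spaces.

**COROLLARY 3.** Let $\mathcal X$ be a separable SWCG space. Then $\operatorname{dom}\Delta$ is dense for every admissible $\Gamma$, and the following are equivalent.

(a) $\mathcal X$ is reflexive.

(b) $\operatorname{dom}\Delta$ is non-meagre for every admissible $\Gamma$.

(c) For every admissible $\Gamma$ and every bounded continuous $u:\mathcal X_w\to\mathbb R$, the problem $(\sharp)$ has a solution for at least one $a$.

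**Proof.** Density is Corollary 1. Theorems 2 and 4 of [12] show that (a) implies (b) and (c). If (a) fails, then $c_0$ is a quotient of $\mathcal X$ by FACT 6. So (b) fails by Theorem 3(ii), and (c) fails by Theorem 5. □

## Appendix

### Standard Facts Used in the Proofs

**FACT 1** (Δ-system lemma). For any uncountable indexed family of finite sets, there is an uncountable set of indices on which all the pairwise intersections are equal.

**FACT 2.** If the difference quotients of $z:[0,T]\to\mathcal X$ lie in a weakly compact set, then $z$ is an indefinite Bochner integral.

This is the representability of weakly compact operators on $L^1$ ([4], Chap. III), applied to the operator determined by $1_{(s,t]}\mapsto z(t)-z(s)$.

**FACT 3.** For each finite $F\subset\mathcal X'$ there is a compact convex symmetric set $C\subset2B$ such that every element of $B''$ agrees on $F$ with an element of $C$.

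To see this, let $\pi:\mathcal X''\to\mathbb R^F$ be the evaluation. By Goldstine's theorem, $\pi(B'')$ is the closure of $\pi(B)$. This compact set lies in the interior of $\pi(2B)$ relative to $\pi(\mathcal X)$. It is therefore contained in the convex hull of finitely many points of $\pi(2B)$. Choose a preimage in $2B$ of each, and take their convex symmetric hull.

**FACT 4** (Bartle–Graves [1]). A bounded linear surjection between Banach spaces has a continuous right inverse $\Psi$ with $\|\Psi(y)\|\leq C\|y\|$ for some constant $C$.

**FACT 5** (Dugundji [6]). A continuous mapping of a closed subset of a metric space into a locally convex space has a continuous extension to the whole space, with values in the convex hull of its range.

**FACT 6.** Every separable nonreflexive SWCG space has $c_0$ as a quotient.

Indeed, an SWCG space is weakly sequentially complete [17]. If it is nonreflexive, it therefore contains $\ell^1$ [16]. A separable space containing $\ell^1$ has $C[0,1]$ as a quotient [13], and $c_0$ is complemented in $C[0,1]$ [19].

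## References

[1] Bartle, R.G. and Graves, L.M., Mappings between function spaces, *Trans. Amer. Math. Soc.*, **72** (1952), 400–413.

[2] Cellina, A., On the nonexistence of solutions of differential equations in nonreflexive spaces, *Bull. Amer. Math. Soc.*, **78** (1972), 1069–1072.

[3] Cramer, E., Lakshmikantham, V. and Mitchell, A.R., On the existence of weak solutions of differential equations in nonreflexive Banach spaces, *Nonlinear Anal.*, **2** (1978), 169–177.

[4] Diestel, J. and Uhl, J.J., *Vector Measures*, Amer. Math. Soc., Providence, 1977.

[5] Dieudonné, J., Deux exemples singuliers d'équations différentielles, *Acta Sci. Math. (Szeged)*, **12** (1950), 38–40.

[6] Dugundji, J., An extension of Tietze's theorem, *Pacific J. Math.*, **1** (1951), 353–367.

[7] Faulkner, G.D., On the nonexistence of weak solutions to abstract differential equations in nonreflexive spaces, *Nonlinear Anal.*, **2** (1978), 505–508.

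[8] Hájek, P. and Johanis, M., On Peano's theorem in Banach spaces, *J. Differential Equations*, **249** (2010), 3342–3351.

[9] James, R.C., Weak compactness and reflexivity, *Israel J. Math.*, **2** (1964), 101–119.

[10] Lasota, A. and Yorke, J.A., The generic property of existence of solutions of differential equations in Banach space, *J. Differential Equations*, **13** (1973), 1–12.

[11] Maruyama, T., Weak convergence theorem in Sobolev spaces with application to Filippov's evolution equations, *Proc. Japan Acad.*, **66A** (1990), 217–221.

[12] Maruyama, T., A variational problem governed by a differential inclusion in a Banach space, *RIMS Kôkyûroku*, **1165** (2000), 59–79.

[13] Pełczyński, A., On Banach spaces containing $L_1(\mu)$, *Studia Math.*, **30** (1968), 231–246.

[14] Perri, E., On a characterization of reflexive Banach spaces, *Rend. Sem. Mat. Univ. Padova*, **69** (1983), 211–219.

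[15] Phelps, R.R., *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer, Berlin, 1993.

[16] Rosenthal, H.P., A characterization of Banach spaces containing $\ell^1$, *Proc. Nat. Acad. Sci. U.S.A.*, **71** (1974), 2411–2413.

[17] Schlüchtermann, G. and Wheeler, R.F., On strongly WCG Banach spaces, *Math. Z.*, **199** (1988), 387–398.

[18] Shkarin, S., On Osgood theorem in Banach spaces, *Math. Nachr.*, **257** (2003), 87–98.

[19] Sobczyk, A., Projection of the space $(m)$ on its subspace $(c_0)$, *Bull. Amer. Math. Soc.*, **47** (1941), 938–947.

[20] Szep, A., Existence theorem for weak solutions of ordinary differential equations in reflexive Banach spaces, *Studia Sci. Math. Hungar.*, **6** (1971), 197–203.

[21] Wheeler, R.F., The retraction property, CCC property, and Dunford–Pettis–Phillips property for Banach spaces, *Measure Theory, Oberwolfach 1981*, Lecture Notes in Math. **945**, Springer, Berlin, 1982.
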